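# How Many Markets Must Be Imperfect? Stability of the Arrow–Hurwicz Process Without a Saddle-Point

Claude

*Autonomous unpublished manuscript*

**Summary.** Arrow and Hurwicz turn a regular constrained maximum into a local saddle-point by raising every constraint to a high power, so that a gradient process can reach it. In economic terms, every market becomes imperfectly competitive. A saddle-point can require this of every market. We show that local convergence does not. If complementarity is strict and the binding constraints form a connected graph, it is enough to modify any one of them, provided the multipliers adjust fast and at generic relative speeds.

For sparse, well-conditioned, connected systems of $M$ constraints, of which $s$ may be modified, we determine how large the exponents and speeds must be to stabilize all such maxima with unit multipliers and curvature at most one. The worst case is $e^{\Theta(M/s)}$, up to a power of $M$. We also prove a global result for connected linear equality constraints, one of which is penalized quadratically.

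## I. Introduction

**I.1.** Consider the maximization of $f(x)$ subject to $x\ge0$ and $h_m(x)\le1$ for $m=1,\dots,M$. The functions are twice continuously differentiable, and no concavity is assumed. Arrow and Hurwicz [1] associate with this problem the modified Lagrangian

$$\phi(x,y)=f(x)+\sum_m y_m\,\frac{1-h_m(x)^{1+\eta_m}}{1+\eta_m},\qquad \eta_m\ge0. \tag{1}$$

We have inserted the divisor $1+\eta_m$, which only changes the unit of $y_m$. A constraint with $\eta_m=0$ enters as in the ordinary Lagrangian. The gradient process with speeds $\gamma_m>0$ is

$$\dot x_n=\frac{\partial\phi}{\partial x_n},\qquad \dot y_m=-\gamma_m\frac{\partial\phi}{\partial y_m}, \tag{2}$$

where a variable at zero stays there while its right-hand side is negative.

**I.2.** Two known results form the background.

(A) If $\bar x$ is a regular maximum with multiplier $\lambda$, and every exponent is suitably large, then $(\bar x,\lambda)$ is a local saddle-point of $\phi$ with negative definite Hessian in $x$ [1, Theorems 1–3]. This is the property that makes (2) converge locally. Arrow and Solow [2] obtained the same effect for equality constraints with quadratic penalties. A modern general theory of such saddle-points is given in [3].

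(B) For linear equality constraints and a smooth nonconcave objective, primal-dual iterations converge globally to the stationary set when all constraints are penalized strongly enough [4]. With random initialization they also avoid stationary points that violate the second-order necessary condition [5].

In both results every constraint is modified.

**I.3. Economic interpretation.** In [1, III.3], $x_n$ is the activity level of a plant and $h_m$ is the demand for a commodity in unit supply. The custodian of that commodity sells it at the price

$$p_m=y_m h_m(x)^{\eta_m}.$$

Under (2), each manager follows his marginal profit at the posted prices, and each custodian responds to excess demand. The market is competitive if $\eta_m=0$. Otherwise the price depends on the quantity bought, and we call the market *imperfect*.

Since the exponents can be chosen separately, one may ask how many markets must be imperfect in order to cope with increasing returns.

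**I.4. A saddle-point may need them all.** Let $h_m(x)=x_m+x_{m+1}/8$, with $x_{M+1}=0$, and write $h(x)=Ax$. Put $\bar x=A^{-1}\mathbf 1>0$ and

$$f(x)=\sum_m h_m(x)+\tfrac12(x_1-\bar x_1)^2 .$$

The first plant has increasing returns and the others have constant returns. The point $\bar x$ is a regular maximum, and $\lambda=\mathbf 1$ is the only multiplier that makes $\phi$ stationary there.

Suppose $\eta_m=0$ for some $m$, and let $\xi=A^{-1}e_m$. Then $\xi_1=(-1/8)^{m-1}\ne0$, and

$$\phi(\bar x+t\xi,\lambda)=f(\bar x)+\tfrac12t^2\xi_1^2 .$$

So there is no local saddle-point at $\bar x$ unless all $M$ markets are imperfect. Nevertheless, we shall see that (2) can be made to converge locally to $(\bar x,\lambda)$ with one imperfect market, and that it may be any of them.

**I.5. Sources of the method.** Platt and Barr [6] viewed multiplier dynamics as a damped oscillator. That an oscillator with indefinite damping can be stable when each mode is damped on average is known in mechanics [7], and is related to stabilization by fast rotation [8]. Theorem 1 is a nonlinear version of that principle.

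The remaining question is whether custodians, who each control only their own speed, can make every mode visible in a few markets, and at what cost. Our upper bound borrows fractional moments [9], spectral averaging [10] and Minami's estimate [11, 12] from the theory of random operators. Fractional moments are normally used to bound eigenvectors from above. Here they give a lower bound.

## II. A Partially Modified Lagrangian

**II.1.** Theorem 1 is an auxiliary stability criterion. Theorem 2 identifies the sets of markets that suffice. Theorems 3 and 4 bound the necessary exponents and speeds from above and below. Theorem 5 is the global result.

### II.2. Notation and definitions

**II.2.1. Regular maxima.** Let $(\bar x,\lambda)$ satisfy the Kuhn–Tucker conditions. Let $A$ be the Jacobian of the binding constraints with respect to the positive variables, with rows $a_m^\top$. Let $H$ be the Hessian of $f-\lambda^\top h$ in those variables. We call $\bar x$ a *regular maximum* if:

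1. $A$ has full row rank;
2. $\lambda_m>0$ for each binding constraint, and $\partial(f-\lambda^\top h)/\partial x_n<0$ whenever $\bar x_n=0$;
3. $H$ is negative definite on $\ker A$.

These are the three regularity conditions of [1], except that we exclude idle plants with zero marginal profit. The maximum need only be local.

Slack markets are given exponent zero and any positive speed. Near $(\bar x,\lambda)$, the variables of idle plants and slack markets decrease at a rate bounded away from zero until they vanish. From distance $\varepsilon$ this takes time $O(\varepsilon)$, and they then remain zero while the trajectory stays nearby. They therefore have no effect on local stability, and we delete them. From now on $M\ge1$ counts the binding constraints.

**II.2.2. Linearization.** Put $\xi=x-\bar x$, $q=y-\lambda$ and $\Gamma=\operatorname{diag}(\gamma_m)$. The linearization of (2) is

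$$\dot\xi=\nabla F(\xi)-B\xi-A^\top q,\qquad \dot q=\Gamma A\xi,\qquad B=\sum_m b_ma_ma_m^\top, \tag{3}$$

with $F(\xi)=\frac12\xi^\top H\xi$ and $b_m=\eta_m\lambda_m$. We call the maximum *stable* if all eigenvalues of (3) have negative real part. It is then locally exponentially stable for (2). We call it *unstable* if some eigenvalue has positive real part.

Every pair $(A,H)$ satisfying conditions 1 and 3 occurs with unit multipliers. Take any $\bar x>0$ and

$$h=\mathbf 1+A\xi,\qquad f=\mathbf 1^\top A\xi+\tfrac12\xi^\top H\xi. \tag{4}$$

**II.2.3. The graph of markets.** Let $G=AA^\top$. Distinct markets $m,j$ are *adjacent* if $G_{mj}\ne0$. When $A\ge0$, this means that some operating plant uses both commodities at the margin.

For $\kappa\ge2$, call $A$ *$\kappa$-bounded* if:

- the eigenvalues of $G$ lie in $[1/\kappa,\kappa]$;
- each row of $G$ has at most $\kappa$ nonzero entries;
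- each nonzero entry of $G$ has modulus at least $1/\kappa$.

Every matrix of full row rank is $\kappa$-bounded for some $\kappa$. The letter $C$ denotes constants depending only on $\kappa$, which may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**II.2.4. Modes.** Let $K=A^\top\Gamma A$. Denote its positive eigenvalues by $\omega_1^2,\dots,\omega_M^2$, with orthonormal eigenvectors $v_1,\dots,v_M$. These span the range $R$ of $A^\top$. Let $\Delta$ be the least distance between two of the $2M$ numbers $\pm\omega_k$. In II.3 and II.7, subscripts $0$ and $1$ on vectors denote components in $\ker A$ and in $R$.

We shall use speeds $\gamma_m=\gamma/\tau_m$. Put $T=\operatorname{diag}(\tau_m)$ and let

$$Gu_k=\mu_kTu_k,\qquad u_k^\top Tu_l=\delta_{kl} .$$

Direct substitution gives

$$\omega_k^2=\gamma\mu_k,\qquad v_k=\mu_k^{-1/2}A^\top u_k,\qquad v_k^\top Bv_k=\mu_k\sum_m b_m\tau_m^2\,u_k(m)^2 . \tag{5}$$

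### II.3. Theorem 1

*In (3), let $b_m\ge0$, and let $F$ be any function with $L$-Lipschitz gradient, $L>0$. Suppose that for some $\beta$*

$$v_k^\top Bv_k\ge\beta\ge16L\quad\text{for all }k,\qquad \Delta\ge 8\|B\|_F^2/\beta. \tag{6}$$

*Put $p=\dot\xi$ and $w=(p_1,K^{1/2}\xi_1)\in R\times R$. Then there is a positive definite quadratic form $V$ such that $E=V(w)/L-F(\xi_0)$ satisfies, along every trajectory and for almost every time,*

$$\dot E\le-\tfrac12\big(|w|^2+|p_0|^2\big). \tag{7}$$

*If $F=\frac12\xi^\top H\xi$ with $H$ nondegenerate on $\ker A$, then (3) has no eigenvalue on the imaginary axis. It is stable exactly when $H$ is negative definite on $\ker A$.*

**Proof.** The function $p$ is locally Lipschitz in time. Almost everywhere,

$$\dot p=e-Bp-K\xi,\qquad e=\tfrac{d}{dt}\nabla F(\xi),\qquad |e|\le L|p|.$$

Both $B$ and $K$ vanish on $\ker A$ and map into $R$. Hence

$$\dot w=Jw-Dw+(e_1,0),\qquad J=\begin{pmatrix}0&-K^{1/2}\\K^{1/2}&0\end{pmatrix},\quad D=\begin{pmatrix}B&0\\0&0\end{pmatrix}.$$

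The skew matrix $J$ has the orthonormal eigenvectors $(v_k,\mp iv_k)/\sqrt2$, with eigenvalues $\pm i\omega_k$. Let $\bar D$ be the diagonal part of $D$ in this basis. It is real and symmetric, with eigenvalues $\frac12v_k^\top Bv_k\ge\beta/2$.

In the same basis, dividing off-diagonal entries by differences of eigenvalues gives a Hermitian solution $X$ of

$$XJ-JX=2(D-\bar D),\qquad \|X\|_F\le2\|B\|_F/\Delta .$$

The equation is real, so we may replace $X$ by its real part, which is symmetric. By (6) and $\beta\le\|B\|_F$, we have $\|X\|\,\|D\|\le\beta/4$ and $\|X\|\le1/4$.

Put $V(w)=\frac12w^\top(I+X)w$. Since $w^\top XJw=w^\top(D-\bar D)w$,

$$\dot V=-w^\top\bar Dw-w^\top XDw+w^\top(I+X)(e_1,0)\le-\tfrac\beta4|w|^2+\tfrac54L|w|\big(|w|+|p_0|\big).$$

Next, $p_0$ is the component of $\nabla F(\xi)$ in $\ker A$. Also $\omega_k\ge\Delta/2\ge4\beta\ge64L$, so that $L|\xi_1|\le|w|/64$. Therefore

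$$\tfrac d{dt}F(\xi_0)=\nabla F(\xi_0)^\top p_0\ge|p_0|^2-\tfrac1{64}|w||p_0| .$$

Combining the two estimates,

$$\dot E\le-\tfrac{11}4|w|^2+2|w||p_0|-|p_0|^2\le-\tfrac34|w|^2-\tfrac12|p_0|^2,$$

which proves (7).

Now let $F$ be quadratic. The pair $(\xi_0,w)$ is a linear coordinate system for $(\xi,q)$, because $A^\top$ is injective. If $w=0$, then $p_0=(H\xi_0)_0$. So nondegeneracy makes the right side of (7) negative definite. By Lyapunov's theorem there is no imaginary eigenvalue, and the system is stable exactly when $E$ is positive definite. This is the stated condition on $H$. ∎

### II.4. One market in each component

To apply Theorem 1 we need distinct frequencies, and every mode must be visible in some imperfect market. The following lemma is proved in Appendix 1.

**Lemma 1.** *Let $A$ be $\kappa$-bounded, and let every market lie within graph distance $r$ of a set $S$. Let the $\tau_m$ be independent and uniform on $[1,2]$, and let $0<\delta<1$. With probability at least $1-\delta$,*

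$$\min_{k\ne l}|\mu_k-\mu_l|\ge\frac{\delta}{CM^2},\qquad \min_k\max_{m\in S}u_k(m)^2\ge\frac{\delta^4}{M^5C^{r+1}} .$$

**Theorem 2.** *Let $A$ have full row rank, and let $S$ be a set of markets.*

*(a) Suppose $S$ meets every component of the graph. Let $\tau\in(0,\infty)^M$ lie outside a certain proper algebraic subset, which depends only on $A$ and $S$. Put*

$$\eta_m=\eta\ \ (m\in S),\qquad \eta_m=0\ \ (m\notin S),\qquad \gamma_m=\gamma/\tau_m. \tag{8}$$

*Then for every regular maximum with Jacobian $A$ there is an $\eta_0$ such that, for each $\eta\ge\eta_0$, the maximum is stable for all sufficiently large $\gamma$.*

*(b) Suppose $S$ misses a component. Then some regular maximum with Jacobian $A$ is unstable for all speeds and all exponents supported on $S$.*

In particular, if the graph is connected, any single market suffices.

**Proof.** (a) Call $\tau$ bad if $T^{-1}G$ has a multiple eigenvalue or an eigenvector vanishing on $S$. The first condition is the vanishing of a discriminant. The second says that the rows $e_m^\top(T^{-1}G)^j$, for $m\in S$ and $0\le j<M$, have rank less than $M$. So the bad set is algebraic. By Lemma 1 it is proper.

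Fix $\tau$ outside it. By (5), $v_k^\top Bv_k\ge c\eta$ for all $k$, where $c>0$ is independent of $\eta$ and $\gamma$. Take $L=1+\|H\|$, $\beta=c\eta$ and $\eta_0=16L/c$. Since $\Delta$ is a positive multiple of $\sqrt\gamma$, condition (6) holds for large $\gamma$. Apply Theorem 1.

(b) In (4), take $H=I$ on $R$ and $H=-I$ on $\ker A$. Let $S'$ be a component missed by $S$. The vectors $a_m$ with $m\in S'$ are orthogonal to all other rows of $A$. Hence the pairs $(\xi,q)$ with $\xi$ in their span and $q$ supported on $S'$ form an invariant subspace of (3). On it $B\xi=0$, so the trace of the system there is $|S'|>0$. ∎

### II.5. An upper bound for the exponents and speeds

A *rule* is a choice of all the $\eta_m$ and $\gamma_m$. Its *size* is the largest of the numbers $\eta_m$, $\gamma_m$, $1/\gamma_m$. A rule *stabilizes $A$* if it makes stable every regular maximum with Jacobian $A$, unit multipliers and $\|H\|\le1$.

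**Note.** The last two conditions are normalizations. For multipliers $\lambda_m$ and $\|H\|\le L$, use exponents $L\eta_m/\lambda_m$ and speeds $L^2\gamma_m$, and rescale time and $q$ in (3).

**Theorem 3.** *Under the hypotheses of Lemma 1, there are $\eta$ and $\gamma$, depending only on $M,r,\kappa,\delta$, such that the rule (8) has size at most*

$$(M/\delta)^{26}\,C^{r+1}$$

*and stabilizes $A$ with probability at least $1-\delta$.*

*Consequently, if $A$ is $\kappa$-bounded with connected graph and $1\le s\le M$, then $A$ is stabilized by a rule with at most $s$ imperfect markets and size at most $M^{26}C^{M/s}$.*

**Proof.** All $\mu_k$ lie in $[1/(2\kappa),\kappa]$. On the event of Lemma 1, formula (5) gives

$$v_k^\top Bv_k\ge\frac{\eta\,\delta^4}{M^5C^{r+1}},\qquad \Delta\ge\frac{\sqrt\gamma\,\delta}{CM^2}.$$

Also $\|B\|_F^2\le M\kappa^2\eta^2$. Thus (6) holds with $L=1$ and $\beta=16$ if we choose

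$$\eta=16\,\delta^{-4}M^5C^{r+1},\qquad \gamma=C\delta^{-2}M^6\eta^4,$$

with the last constant large enough. Theorem 1 gives the first assertion.

For the second, put $d=\lfloor M/s\rfloor$, and let $S$ be a maximal set of markets with mutual distances greater than $2d$. Every market is within distance $2d$ of $S$. If $|S|\ge2$, the balls of radius $d$ about its points are disjoint, and each has at least $d+1$ elements. Hence $|S|\le s$ in all cases. Take $r=2d$ and $\delta=1/2$. ∎

For fixed $\kappa$, a graph of diameter $O(\log M)$ therefore needs only one imperfect market and a rule of polynomial size. We have not tried to optimize the power $26$.

### II.6. The exponential factor is necessary

**Theorem 4.** *Let $s\ge1$ and $M\ge4(s+1)$. There is a nonnegative, $128$-bounded $M\times M$ matrix $A$ with connected graph such that every rule which stabilizes $A$ with at most $s$ imperfect markets has size at least*

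$$\tfrac1{52}\,2^{M/(2s+2)} .$$

**Proof.** *A. The economy.* Put $\ell=\lfloor M/(2s+2)\rfloor-1\ge1$. Form a comb with $M$ vertices. Its spine is a path, rooted at one end. From each of $s+1$ distinct spine vertices hangs a tooth, which is a path with $2\ell+1$ vertices. Number the vertices of each tooth $1,\dots,2\ell+1$, starting next to the spine. Give the tooth edges $(j,j+1)$ with $j\le\ell$ the weight $1/128$, and give all other edges the weight $1/8$.

Plant $n$ uses one unit of commodity $n$. Unless $n$ is the root, it also uses $\theta_n$ units of its parent's commodity, where $\theta_n$ is the weight of the edge joining them.

Thus $A$ is unit triangular and $\|A-I\|\le\sqrt2/8$. The eigenvalues of $G$ lie in $[\frac12,2]$. Its graph is the comb, and its nonzero off-diagonal entries are the edge weights. Since $\ker A=0$, every symmetric $H$ is admissible in (4).

The next lemma, proved in Appendix 2, says that each tooth traps a mode, whatever the speeds.

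**Lemma 2.** *Let $G_*$ be the principal submatrix of $G$ on a tooth, and let $\Gamma_*$ be any positive diagonal matrix. Then $\Gamma_*G_*$ has an eigenvector $u$ with $u^\top G_*u=1$ and $|u(1)|\le\varepsilon:=3\cdot8^{-\ell}$.*

*B. An almost exact mode without damping.* Consider a rule of size $\Lambda$ with at most $s$ imperfect markets. The eigenvalues of $K$ lie in $[1/(2\Lambda),2\Lambda]$. Some tooth, together with its spine vertex, contains no imperfect market. Call this set of vertices $\Sigma$.

Apply Lemma 2 to that tooth with the given speeds, and let $\mu_*\in(0,2\Lambda]$ be the eigenvalue. Extend $u$ by zero and put $v=A^\top u$, a unit vector. Since $Av=Gu$ is supported on $\Sigma$, we have $Bv=0$. The vector $\Gamma Gu-\mu_*u$ vanishes except at the spine vertex, where its modulus is at most $\Lambda\varepsilon/8$. Hence

$$|(K-\mu_*)v|\le\Lambda\varepsilon .$$

Choose a unit vector $v'\perp v$ with $Av'$ supported on $\Sigma$, so that $Bv'=0$. Put

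$$t=\sqrt\varepsilon,\qquad \xi=v+itv',\qquad \mu=\xi^*K\xi/\xi^*\xi .$$

Then $|\mu-\mu_*|\le\Lambda\varepsilon+2\Lambda t^2=3\Lambda\varepsilon$, and so

$$|(K-\mu)v|\le4\Lambda t^2,\qquad |(K-\mu)v'|\le2\Lambda. \tag{9}$$

*C. A destabilizing Hessian.* For complex $z$ with $|z|^2=\mu$, let $\zeta=z\xi+K\xi/z$. The number $\xi^*\zeta=(z+\bar z)|\xi|^2$ is real. Define the two-column matrices

$$U=[v,\ v'],\qquad Y=[\operatorname{Re}\zeta,\ t^{-1}\operatorname{Im}\zeta].$$

The reality of $\xi^*\zeta$ says that $U^\top Y$ is symmetric. Therefore

$$H_z=YU^\top+UY^\top-UU^\top YU^\top$$

is real, symmetric and continuous in $z$. It satisfies $H_z\xi=\zeta$ and $\|H_z\|\le3\|Y\|$. Since $B\xi=0$, the vector $(\xi,\Gamma A\xi/z)$ is an eigenvector of (3) for $H=H_z$, with eigenvalue $z$.

At $z=i\sqrt\mu$ we have $\zeta=\mu^{-1/2}\big(t(K-\mu)v'-i(K-\mu)v\big)$. By (9),

$$\|H_z\|\le18\Lambda t/\sqrt\mu\le26\,\Lambda^{3/2}\varepsilon^{1/2}.$$

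Suppose the last number is less than $1$. Moving $z$ slightly along its circle into the right half-plane then gives an unstable regular maximum with $\|H\|\le1$. So a stabilizing rule has $\Lambda^3\ge8^\ell/2028$, and hence $\Lambda\ge2^\ell/13$. Finally, $\ell\ge M/(2s+2)-2$. ∎

**Corollary.** *Fix $\kappa\ge128$ and $a\ge27$. Consider $\kappa$-bounded matrices with $M$ rows and connected graph. The number of imperfect markets needed for stabilization by a rule of size at most $M^a$ is, in the worst case, of exact order $M/\log M$ as $M\to\infty$.*

This follows by solving the bounds of Theorems 3 and 4 for $s$.

### II.7. Convergence in the large

The curvature supplied by (1) is proportional to the current $y_m$, and may disappear far from equilibrium. For a global result we use instead the quadratic modification of [2], applied to one constraint.

Consider maximizing $f(x)$ subject to $Ax=c$, with no sign restrictions on $x$ or $y$. The process is

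$$\dot x=\nabla f(x)-A^\top y-b\,a_m(a_m^\top x-c_m),\qquad \dot y=\gamma T^{-1}(Ax-c). \tag{10}$$

**Theorem 5.** *Let $A$ have full row rank and connected graph. Let $m$ be any constraint, and let $L>0$. For almost every $\tau$, every sufficiently large $b$, and then every sufficiently large $\gamma$, the following hold for all $f$ that have $L$-Lipschitz gradient and are bounded above on $\{Ax=c\}$.*

*(a) Along every trajectory of (10), the residuals $\nabla f(x)-A^\top y$ and $Ax-c$ are square integrable and tend to zero.*

*(b) Suppose also that $f$ is $C^2$, and that its restriction to $\{Ax=c\}$ has compact upper level sets and only nondegenerate critical points. Then every trajectory converges. For almost every initial point, the limit is a constrained local maximum together with its multiplier.*

**Proof.** Translate a feasible point to the origin. Then (10) is (3) with $F=f$, $q=y$ and $B=b\,a_ma_m^\top$. Choose the parameters as in the proof of Theorem 2, so that (6) holds. The vector field is Lipschitz, so trajectories exist for all time.

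(a) The function $E$ is bounded below. By (7), $(w,p_0)$ is square integrable. Its derivative is bounded in norm by a constant times $|(w,p_0)|$, and so is square integrable too. Hence $(w,p_0)\to0$. The two residuals are $p+B\xi_1$ and $A\xi_1$, and both are linear functions of $(w,p_0)$.

(b) Since $f(\xi_0(t))\ge-E(0)$, the component $\xi_0$ is bounded. By (a), so is the whole trajectory. Its limit set is connected and consists of stationary pairs, which are isolated. So the trajectory converges.

At a stationary pair that is not a maximum, Theorem 1 applied to the linearization shows that the equilibrium is hyperbolic and has an unstable direction. Its stable manifold therefore has measure zero. There are at most countably many such pairs. ∎

## III. Economic Interpretation

**III.1. What the saddle-point buys.** If $H-B$ is negative definite, then $|\xi|^2+q^\top\Gamma^{-1}q$ decreases along (3), and the maximum is stable at all speeds. If $H-B$ has a positive eigenvalue, then (3) is unstable for all sufficiently small speeds, by continuity of the eigenvalues. The saddle-point of [1] thus secures stability however the custodians time their responses. Theorem 2 shows that fast, suitably unequal responses can replace imperfection in all but one of a connected set of markets.

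Some condition on the relative speeds is needed. Take three markets built as in II.6, with an imperfect root and two identical competitive leaves, and let $H=I$. If the leaves have equal speeds, then $\xi=q=(0,1,-1)$ determine an invariant plane of (3) on which the trace is $1$. The maximum is then unstable for every exponent.

**III.2. Decentralization.** No participant needs more information than in [1]. Fast custodians make prices and activities oscillate. With generic speeds, every oscillation involves the demand in the imperfect market, whose price schedule damps it. In the example of I.4, suppose that market is not the first. The first plant then buys only at a competitive price, and at equilibrium its profit has a strict *minimum*. It is held there by a market in which it never trades.

The cost depends on distance. For bounded $\kappa$, one imperfect market controls an economy of logarithmic diameter with a rule of polynomial size. Long supply chains can trap an oscillation, and by Theorem 4 no choice of speeds avoids an exponential cost.

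**III.3. Scope.** All results are for continuous time, with managers moving at unit speed. Theorems 2 and 3 are local and do not estimate the basin of attraction. Theorem 4 concerns rules that work for every Hessian of norm at most one, including those of nonadditive objectives. A rule fitted to one known objective may be smaller.

## Appendix 1. Proof of Lemma 1

All $\mu_k$ lie in $\mathcal I=[1/(2\kappa),\kappa]$, and $\frac12\le|u_k|^2\le1$.

**1. Separation.** We use Minami's estimate [11], in the form valid for an arbitrary background matrix [12]. Add to a fixed real symmetric $M\times M$ matrix a diagonal matrix with independent entries, whose densities are at most $\rho_0$. Then the probability that the sum has at least two eigenvalues in a given interval of length $t$ is at most $(\pi\rho_0tM)^2$.

Let $0<\epsilon\le1$, and choose an $\epsilon$-net of $\mathcal I$ with at most $C/\epsilon$ points. If two of the $\mu_k$ are within $\epsilon$ of each other, both are within $2\epsilon$ of a net point $\mu$. On the span of their eigenvectors, $|(G-\mu T)u|\le4\epsilon|u|$. Hence $G-\mu T$ has two eigenvalues in $[-4\epsilon,4\epsilon]$.

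Summing Minami's estimate over the net bounds the probability of this event by $C\epsilon M^2$. So the first inequality of the lemma holds with probability at least $1-\delta/2$. It also follows that the spectrum is almost surely simple.

**2. A negative moment.** Let $P$ be a real polynomial in $n$ of the $\tau_m$, affine in each, and let $c\ne0$ be any one of its coefficients. Then

$$\mathbb E|P|^{-1/2}\le6^n|c|^{-1/2}. \tag{11}$$

For one variable, $\mathbb E|a+b\tau|^{-1/2}\le6\max(|a|,|b|)^{-1/2}$. Indeed, if $|a|\ge4|b|$, then $|a+b\tau|\ge|a|/2$. Otherwise the expectation is at most $2\sqrt2\,|b|^{-1/2}$.

In general, write $P=P_0+\tau_nP_1$ and integrate over $\tau_n$. Then apply induction to whichever of $P_0,P_1$ contains $c$.

**3. A ratio of cofactors.** Fix $\mu\in\mathcal I$ and a market $j$. Let $m\in S$ be nearest to $j$. Put $Z=G-\mu T$ and

$$\rho_j(\mu)=\frac{|\operatorname{cof}_{jj}Z|}{|\operatorname{cof}_{mj}Z|}.$$

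We set $\rho_j=1$ if $m=j$, and otherwise $\rho_j=\infty$ where the denominator vanishes. Both cofactors omit column $j$, so $\rho_j$ does not depend on $\tau_j$. We claim that

$$\mathbb E\,\rho_j(\mu)^{1/2}\le C^{r+1}. \tag{12}$$

Assume $m\ne j$. Let $\Pi_0$ be a shortest path from $m$ to $j$. Let $\Pi_1$ and $\Pi_2$ be the sets of vertices at distance $1$ and $2$ from it, and let $\Pi_3$ be the rest. The first three sets together have $n\le\kappa^2(r+1)$ elements.

Condition on the variables in $\Pi_0$ and $\Pi_3$. The block of $Z$ on $\Pi_3$ is almost surely invertible, and we eliminate it. The Schur complement $\tilde Z$ has the same cofactor ratio. It agrees with $Z$ except in the block on $\Pi_2$, which becomes

$$W=W_0-\mu T_{\Pi_2},$$

where $W_0$ is real, symmetric and fixed by the conditioning. The determinant of an empty block is taken to be $1$.

For the numerator, diagonalize $W$ orthogonally. The rows indexed by $\Pi_0\cup\Pi_1$ have norm at most $3\kappa$. The row belonging to an eigenvalue $\nu$ of $W$ has norm at most $\kappa(1+\nu^2)^{1/2}$. By Hadamard's inequality,

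$$|\operatorname{cof}_{jj}\tilde Z|\le(3\kappa)^n|\det(W+iI)| .$$

The denominator is affine in each variable of $\Pi_1$. No edge joins $\Pi_0$ to $\Pi_2$, and the block on $\Pi_0$ is tridiagonal because the path is shortest. So the coefficient of the product of all variables of $\Pi_1$ is

$$\pm\,\mu^{|\Pi_1|}\det W\prod_{\text{edges }kl\text{ of }\Pi_0}G_{kl}.$$

Its modulus is at least $(2\kappa)^{-n}|\det W|$. Integrating over $\Pi_1$ by (11) gives

$$\mathbb E_{\Pi_1}\rho_j^{1/2}\le C^n\left|\frac{\det(W+iI)}{\det W}\right|^{1/2}.$$

Now $\det W$ is a nonzero polynomial in the variables of $\Pi_2$, affine in each. Let $c$ be its coefficient of largest modulus. The number $\det(W+iI)$ is the value of this polynomial at the points $\tau_l-i/\mu$, so its modulus is at most $(3+2\kappa)^n|c|$. Integrating over $\Pi_2$ by (11) cancels the factor $|c|$ and proves (12).

**4. Passage to eigenvectors.** Fix all variables except $\tau_j$, and order the $\mu_k$ increasingly. Each is Lipschitz and nonincreasing in $\tau_j$. Where it is simple,

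$$\partial\mu_k/\partial\tau_j=-\mu_k\,u_k(j)^2 .$$

The Rayleigh quotient $u^\top Gu/u^\top Tu$ does not depend on $\tau_j$ on the hyperplane $u(j)=0$. By the minimax principle, the intervals swept out by different $\mu_k$ therefore have disjoint interiors. A change of variables gives, almost surely,

$$\int_1^2\sum_ku_k(j)^2\rho_j(\mu_k)^{1/2}\,d\tau_j\le2\kappa\int_{\mathcal I}\rho_j(\mu)^{1/2}\,d\mu, \tag{13}$$

with the convention $0\cdot\infty=0$.

At a simple eigenvalue, the adjugate of $G-\mu_kT$ is a nonzero multiple of $u_ku_k^\top$. Hence $\rho_j(\mu_k)=|u_k(j)/u_k(m)|$ whenever $u_k(j)\ne0$. Put $\sigma_k=\max_{m\in S}|u_k(m)|$. Taking expectations in (13), using (12), and summing over $j$, we obtain

$$\mathbb E\sum_k\sigma_k^{-1/2}\sum_j|u_k(j)|^{5/2}\le MC^{r+1}.$$

By Hölder's inequality the inner sum is at least $M^{-1/4}|u_k|^{5/2}$. Thus

$$\mathbb E\max_k\sigma_k^{-1/2}\le M^{5/4}C^{r+1}.$$

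Markov's inequality now gives the second inequality of the lemma with probability at least $1-\delta/2$. ∎

## Appendix 2. Proof of Lemma 2

Put $n=2\ell+1$. Let $u_k$ be $G_*$-orthonormal eigenvectors of $\Gamma_*G_*$, with eigenvalues $\mu_k$. Then

$$\sum_ku_ku_k^\top=G_*^{-1},\qquad \sum_k\mu_k^ju_ku_k^\top=(\Gamma_*G_*)^{j-1}\Gamma_*\quad(j\ge1).$$

Since $G_*$ is tridiagonal, the $(\ell+1,n)$ entry of the last matrix vanishes for $1\le j\le\ell$. So every polynomial $P$ of degree at most $\ell$ satisfies

$$\sum_kP(\mu_k)\,u_k(\ell+1)\,u_k(n)=P(0)\,(G_*^{-1})_{\ell+1,n}. \tag{14}$$

The first $\ell$ rows of the eigenvalue equation give $u_k(\ell+1)=P(\mu_k)\,u_k(1)$, where

$$P(\mu)=(-128)^\ell\det\big(G_*-\mu\Gamma_*^{-1}\big)_{[1,\ell]}$$

and the subscript denotes the leading $\ell\times\ell$ block. For this $P$, the right side of (14) does not depend on the speeds.

Let $d=\det(G_*)_{[1,\ell]}$. By the Cauchy–Binet formula $d\ge1$, because $A$ is unit triangular. By Hadamard's inequality $\det G_*\le(65/64)^{2\ell}\le2^\ell$. The cofactor formula for the inverse of a tridiagonal matrix now gives

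$$\big|P(0)\,(G_*^{-1})_{\ell+1,n}\big|=128^\ell d\cdot\frac{8^{-\ell}d}{\det G_*}\ge8^\ell .$$

By the Cauchy–Schwarz inequality, $\sum_k|u_k(\ell+1)u_k(n)|\le\|G_*^{-1}\|\le2$. Hence (14) yields an index $k$ with $|P(\mu_k)|\ge8^\ell/2$. Since $|u_k(\ell+1)|\le\sqrt2$, this eigenvector has $|u_k(1)|\le3\cdot8^{-\ell}$. ∎
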